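# "Plus/minus the learning rate" Without a Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chee, Kim and Toulis (2023) showed that stochastic gradient descent (SGD) yields confidence intervals $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma/N}$, whose width is set by the learning rate alone. Their argument needs a correctly specified likelihood. We show that the rule itself does not. With one auxiliary vector added to the iteration, the same intervals are valid under misspecification, for instrumental variables, and for overidentified moment models, at widths arbitrarily close to the best common width. With a constant learning rate, the last iterate is an asymptotically standard normal pivot. For linear moment conditions in dimension $d$, this holds when $d\log N=o(N)$, even if the data distribution drifts, and a built-in check makes coverage independent of any identification assumption. We also prove that the auxiliary vector is necessary: a recursion for $p$ parameters that calibrates its own state needs $2p$ state variables, and this bound is attained.

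## 1 Introduction

Large models are usually fitted by SGD, and they are usually wrong in some respect. Variances are not constant, regression functions are not linear, or regressors are endogenous. Standard errors that survive these defects come from sandwich formulas, which involve the large matrices that SGD was chosen to avoid.

Consider independent data $Z_1,\dots,Z_N$ and a parameter $\theta_\star\in\mathbb R^p$ defined by $m\ge p$ moment conditions,

$$\mathrm E\,g(\theta_\star;Z_n)=0,\qquad n=1,\dots,N. \tag{1}$$

This covers loss minimization ($g=\nabla\ell$), instrumental variables, and the generalized method of moments, or GMM (Hansen, 1982). Let $J$ be the $m\times p$ Jacobian of $g$ in $\theta$. For i.i.d. data, write $H_\star=\mathrm EJ(\theta_\star;Z)$, $V_\star=\mathrm{Var}\,g(\theta_\star;Z)$ and $G_\star=H_\star^\top V_\star^{-1}H_\star$. The efficient asymptotic covariance is $G_\star^{-1}$ (Chamberlain, 1987).

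When $\ell$ is a correct negative log-likelihood, Chee et al. (2023) found that no covariance needs to be estimated. If SGD is run with learning rates $\gamma/n$ and $\gamma\ge1/\lambda_{\min}(H_\star)$, then

$$\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma/N} \tag{2}$$

is asymptotically valid. The reason is the information identity $H_\star=V_\star$, and (2) can fail without it.

We ask whether an algorithm can supply this identity when the model does not, and how much memory that takes.

### 1.1 Contributions

Let $a$ be a preliminary estimate from the first $n_0$ observations, called the *anchor*. Put $g_n=g(a;Z_n)$ and $J_n=J(a;Z_n)$. Starting from $\theta_{n_0}=a$ and $w_{n_0}=0\in\mathbb R^m$, iterate

$$
\begin{aligned}
\theta_n&=\theta_{n-1}-\gamma_nJ_n^\top w_{n-1},\\
w_n&=w_{n-1}+\gamma_n\{g_n+J_n(\theta_{n-1}-a)-g_n\,g_n^\top w_{n-1}\}.
\end{aligned}\tag{3}
$$

A step needs one evaluation of $g$, two Jacobian–vector products, and $O(d)$ memory, where $d=p+m$. We prove the following.

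1. Interval (2) is asymptotically valid whenever
$$\gamma>\frac1{\lambda_{\min}(G_\star)}+\frac3{\lambda_{\min}(V_\star)}.\tag{4}$$
Rescaling $g$ makes the second term as small as desired, and the first term is the efficiency bound (Corollary 3.5).
2. With a constant learning rate, the standardized errors are asymptotically independent standard normals. For affine $g$, every contrast has Kolmogorov error $O((d\log N/N)^{1/3})$, and the data need not be identically distributed (Theorem 4.1).
3. For affine $g$, a check computed in the same pass gives coverage with no condition on any eigenvalue (Theorem 4.2).
4. Even for a mean, a recursion whose limiting covariance can be read from its state needs $2p$ state variables, which is sharp. If only the covariance of the estimate is required, it needs at least $3p/2$ (Theorem 3.6).

Section 2 gives background, Section 3 the main results, Section 4 the algorithm, and Section 5 examples. Proofs are in the Appendix.

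**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\Phi$ is the standard normal distribution function, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. The error of the full state is $u_n=(\theta_n-\theta_\star,w_n)\in\mathbb R^d$.

## 2 Setup and Related Work

### 2.1 A motivating example

Let $X\sim N_p(0,I)$ and $Y=X^\top\theta_\star+X_1\varepsilon$, with $\varepsilon$ an independent standard normal. The regression function is linear and the residual variance is one, as the normal model assumes. However, $H_\star=I$ and $V_\star=\mathrm{diag}(3,1,\dots,1)$.

The first coordinate of least-squares SGD then has asymptotic variance $3\gamma^2/(2\gamma-1)$. At $\gamma=1$, the nominal 95% interval (2) covers with probability 74%. The variance always exceeds $3\gamma/2$, so no learning rate brings coverage up to 90%.

### 2.2 Background theoretical results

Consider a recursion $s_n=s_{n-1}+\gamma_n\psi(s_{n-1};Z_n)$ with a stable equilibrium $s_\star$. Put $A=-\mathrm E\nabla\psi(s_\star;Z)$ and $Q=\mathrm{Var}\,\psi(s_\star;Z)$. For small, slowly varying learning rates, classical theory (e.g., Pflug, 1986) gives $(s_N-s_\star)/\sqrt{\gamma_N}$ a normal limit whose covariance solves

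$$A\Sigma+\Sigma A^\top=Q.\tag{5}$$

For SGD on a correct likelihood, $A=Q$ and so $\Sigma=I/2$. But $\Sigma=I/2$ requires only that the *symmetric part* of $A$ equal $Q$. The Jacobian can be placed in the skew part.

Recursion (3) does this. It reads $u_n=(I-\gamma_n\hat A_n)u_{n-1}+\gamma_nb_n$, where

$$\hat A_n=\begin{pmatrix}0&J_n^\top\\-J_n&g_ng_n^\top\end{pmatrix},\qquad b_n=\begin{pmatrix}0\\ g_n+J_n(\theta_\star-a)\end{pmatrix}.$$

For a fixed anchor, let $A_n=\mathrm E\hat A_n$, $H_n=\mathrm EJ_n$, $V_n=\mathrm Eg_ng_n^\top$ and $Q_n=\mathrm{diag}(0,V_n)$. Then

$$A_n+A_n^\top=2Q_n\tag{6}$$

for every data distribution, and $Q_n=\mathrm{Var}\,b_n$ when $a=\theta_\star$. Equation (6) replaces the information identity.

### 2.3 Related work

Existing SGD inference without a likelihood measures the variability from the data. It uses plug-in or batch-means estimates (Chen et al., 2020), the bootstrap (Fang et al., 2018), or random scaling (Lee et al., 2022). Stochastic GMM does the same (Chen et al., 2023, 2026). Li and Wu (2026) use a telescoping identity to show that least-squares SGD has isotropic limiting covariance when the errors are i.i.d. and independent of the design. Our variance calculation is of that kind. For dependent scores, they estimate a covariance matrix.

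In growing dimension, the jackknife handles Z-estimators when $N\gtrsim p^{3/2}$, up to logarithms (Lin et al., 2024). For misspecified least squares, offline debiasing reaches $p\log^2N=o(N)$ (Chang and Kuchibhotla, 2026). SGD with an online variance estimator reaches $N\gtrsim p^{1+\delta}$ (Agrawalla et al., 2025). Theorem 4.1 reaches $d\log N=o(N)$, allows instruments and drift, and estimates no variance. Its intervals are wider than root-$N$ intervals by a factor of order $\sqrt{\log N}$.

Several ingredients are borrowed. Recursion (3) is descent–ascent on a linearization of the optimally weighted GMM game of Bennett et al. (2019), and has the form of the GTD2 algorithm of Sutton et al. (2009). Matching friction to gradient noise is the fluctuation–dissipation principle used in stochastic gradient samplers (Chen et al., 2014; Matthews and Weare, 2018). The proofs use a twisted norm, as in hypocoercivity (Dolbeault et al., 2015), and an expansion of random matrix products about their means (Aguech et al., 2000). The check uses the random norm estimate of Dixon (1983).

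To our knowledge, the calibration of the last iterate, condition (4), the guarantee for the check, and the lower bound are new.

## 3 Inference With One Auxiliary Vector

We treat the anchor as fixed. An estimated anchor is handled by conditioning on the first $n_0$ observations.

**Assumption 3.1.** There are constants $K\ge1$ and $0\le M\le K$, and a ball $\mathcal B$ centered at $\theta_\star$ with radius in $[1/K,K]$, such that for every anchor $a\in\mathcal B$, every $n$, and all unit vectors $x\in\mathbb R^p$, $v\in\mathbb R^m$,

$$\mathrm E(v^\top g_n)^4\le K,\qquad \mathrm E(v^\top J_nx)^2\le K,\qquad \|\mathrm Eb_n\|\le M\|a-\theta_\star\|^2.$$

The last condition bounds a Taylor remainder. When $g$ is affine in $\theta$, we take $M=0$.

**Assumption 3.2.** There are $\lambda>0$ and a symmetric matrix $S$, with $I/3\preceq S\preceq2I$, such that $A_nS+SA_n^\top\succeq2\lambda S$ for all $n$.

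The next lemma verifies Assumption 3.2 for identically distributed data and for drifting data.

**Lemma 3.3.**

*(a) If $H_n\equiv H$, $V_n\equiv V\succ0$ and $G=H^\top V^{-1}H\succ0$, then Assumption 3.2 holds with*
$$1/\lambda=1/\lambda_{\min}(G)+3/\lambda_{\min}(V).$$

*(b) Suppose that Assumption 3.1 holds, $a\in\mathcal B$ and $V_n\succeq I/K$. Suppose also that one matrix $R$ with $\|R\|\le K$ satisfies $H_n^\top R+R^\top H_n\succeq2I$ for all $n$. Then Assumption 3.2 holds with $\lambda$ depending only on $K$.*

We allow any positive learning rates satisfying

$$0\le\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\le\rho\lambda,\qquad 0\le\rho\le\bar\rho<1.\tag{7}$$

A constant rate has $\rho=0$, and $\gamma_n=\gamma/n$ has $\rho=1/(\gamma\lambda)$. Constants $c,C>0$ depend only on $K$, $\bar\rho$ and a lower bound for $\lambda$, and never on the dimension.

**Theorem 3.4.** *Let $a\in\mathcal B$. Suppose that Assumptions 3.1–3.2 and Eq. (7) hold, and that $d\gamma_{n_0+1}\le c$. Define*

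$$r=\|a-\theta_\star\|,\qquad \tau=\exp\Big(-\frac\lambda2\sum_{n=n_0+1}^N\gamma_n\Big),\qquad \epsilon=\sqrt{d\gamma_N}+r+\tau+\frac{r\tau+Mr^2}{\sqrt{\gamma_N}}.$$

*There is a deterministic matrix $\Sigma_N\succeq0$ with the following properties.*

*(i) For every unit vector $y\in\mathbb R^d$,*
$$\sup_t\Big|P\Big(y^\top u_N\le t\sqrt{\gamma_N\,y^\top\Sigma_Ny}\Big)-\Phi(t)\Big|\le C\epsilon^{2/3}.$$

*(ii) $-C\tau^2I\preceq\Sigma_N-I/2\preceq C(\rho+\gamma_N)I$.*

*(iii) In the setting of Lemma 3.3(a), with the $\lambda$ given there, the leading $p\times p$ block of $\Sigma_N$ is at most $\{1/(2-\rho)+C\gamma_N\}I$.*

**Corollary 3.5.** *Let the data be i.i.d., let $d$ be fixed, and let Assumption 3.1 hold. Suppose that $H$ and $V$ are continuous in the anchor at $\theta_\star$, that $V_\star,G_\star\succ0$, and that $a-\theta_\star=O_P(n_0^{-1/2})$.*

*(a) Take $n_0=\lceil N^{2/3}\rceil$ and $\gamma_n=\gamma/n$, with $\gamma$ satisfying (4). Then each interval (2), and the ball*
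$$\{\theta:N\|\theta-\theta_N\|^2\le\gamma\chi^2_{p,1-\alpha}\},$$
*has asymptotic coverage at least $1-\alpha$.*

*(b) Take $n_0=\lfloor N/2\rfloor$ and $\gamma_n\equiv\gamma/N$, where $\gamma\to\infty$ and $\gamma=o(N)$. Then*
$$\sqrt{2N/\gamma}\,(\theta_N-\theta_\star,\ w_N)\xrightarrow{\mathrm d}N_d(0,I).$$

**Remark 1 (Optimal width).** Replacing $g$ by $sg$ leaves $G_\star$ unchanged and multiplies $V_\star$ by $s^2$. Hence every $\gamma>1/\lambda_{\min}(G_\star)$ is admissible after rescaling, at the cost of larger finite-sample constants. Conversely, a regular estimator has asymptotic covariance at least $G_\star^{-1}$. It therefore cannot have covariance at most $\gamma I$ when $\gamma<1/\lambda_{\min}(G_\star)$. For a correct likelihood, this is the threshold of Chee et al. (2023).

**Remark 2 (Exactness).** Part (b) needs no eigenvalue information, and $\gamma$ may grow arbitrarily slowly. The intervals $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma/(2N)}$ are then asymptotically exact and independent across $j$, however correlated the covariates are.

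### 3.1 Quantifying the cost in memory

A cheaper device, such as a few adaptive scalars, cannot replace $w$. This is true even for estimating a mean.

Let $\mathcal Z\subset\mathbb R^p$ be a finite set on which no nonzero polynomial of degree at most two vanishes identically, for example $\{-1,0,1\}^p$. Let $\mathcal O$ be any nonempty open set of fully supported distributions on $\mathcal Z$. Consider a recursion

$$s_n=s_{n-1}+\gamma_n\psi(s_{n-1};Z_n),\qquad s_n\in\mathbb R^k,$$

where $\psi$ is a nonrandom function that is continuously differentiable in $s$. We say that it *estimates the mean* if there is a continuous map $s:\mathcal O\to\mathbb R^k$ such that, for every $\pi\in\mathcal O$:

- $\mathrm E_\pi\psi(s(\pi);Z)=0$;
- all eigenvalues of $A(\pi)=-\mathrm E_\pi\nabla\psi(s(\pi);Z)$ have positive real part;
- the first $p$ coordinates of $s(\pi)$ equal $\mathrm E_\pi Z$.

Let $\Sigma(\pi)$ be the solution of (5) under $\pi$.

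**Theorem 3.6.** *Suppose that the recursion estimates the mean.*

*(a) If $\Sigma(\pi)$ depends on $\pi$ only through $s(\pi)$, then $k\ge2p$. Equality is attained, with $\Sigma\equiv I/2$.*

*(b) If the leading $p\times p$ block of $\Sigma(\pi)$ depends on $\pi$ only through $s(\pi)$, then $k\ge3p/2$.*

The theorem covers covariances known in advance as well as covariance estimates stored in the state.

## 4 Concrete Method and Implementation

For affine $g$, the recursion can produce its own anchor. It can also check whether the learning rate was large enough to forget the starting point.

> **Algorithm 1** Inference for affine moment conditions.
>
> **Input:** data $Z_1,\dots,Z_N$ with $N$ even, initial guess $a$, $\gamma\ge1$, $\alpha\in(0,1)$.
>
> For each half of the data in turn:
> 1. Set $\theta\leftarrow a$ and $w\leftarrow0$, and draw a fresh $\zeta\sim N_d(0,I)$.
> 2. For each observation in the half, apply (3) with $\gamma_n=\gamma/N$, and set $\zeta\leftarrow(I-\gamma_n\hat A_n)\zeta$.
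> 3. Say that the half *passes* if $\|\zeta\|\le N^{-2}$. Set $a\leftarrow\theta$.
>
> **Output:** for a unit contrast $x$, the interval $C_N(x)=x^\top\theta_N\pm z_{\alpha/2}\sqrt{\gamma/(2N)}$ if both halves pass, and $C_N(x)=\mathbb R$ otherwise.

**Theorem 4.1.** *Let $g$ be affine, let Assumption 3.1 hold, and let the initial guess lie in $\mathcal B$. Suppose that Assumption 3.2 holds with the same $\lambda$ at every anchor in $\mathcal B$, and that $\lambda\gamma\ge10\log N$. Then both halves pass with probability at least $1-Cd\gamma/N$, and*

$$\sup_{\|y\|=1}\ \sup_t\Big|P\big(\sqrt{2N/\gamma}\;y^\top u_N\le t\big)-\Phi(t)\Big|\le C\Big(\frac{d\gamma}N\Big)^{1/3}.$$

### 4.1 Selecting $\gamma$

The coverage guarantee of Chee et al. (2023) requires $\gamma$ to exceed an unknown inverse eigenvalue. In Algorithm 1, choosing $\gamma$ too small makes the output uninformative but does not cost coverage.

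**Theorem 4.2.** *Let $g$ be affine, let Assumption 3.1 hold, and let the initial guess lie in $\mathcal B$. For every $\gamma\ge1$ and every unit vector $x$,*

$$P\big(x^\top\theta_\star\in C_N(x)\big)\ge1-\alpha-C\Big(\frac{d\gamma^3}N\Big)^{1/3},$$

*where $C$ depends only on $K$ and $\alpha$.*

The matrices $H_n$ and $V_n$ may be singular and may vary arbitrarily with $n$. In particular, the instruments may be weak or irrelevant. The value of $\gamma$ must be chosen in advance or on separate data.

## 5 Examples

**Instrumental variables and least squares.** With instruments $W$, take $g=W(X^\top\theta-Y)$. Writing $h_n=W_n^\top w_{n-1}$, recursion (3) becomes

$$\theta_n=\theta_{n-1}-\gamma_nh_nX_n,\qquad w_n=w_{n-1}+\gamma_n\{X_n^\top\theta_{n-1}-Y_n-(X_n^\top a-Y_n)^2h_n\}W_n.$$

A pass costs $O(Nd)$. Assumption 3.1 holds if $Y-X^\top\theta_\star$ and the unit projections of $X$ and $W$ have bounded eighth moments. Taking $W=X$ gives inference for the best linear predictor, including the example of Section 2.1.

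**Drift.** In least squares with a common $\theta_\star$, suppose that $\mathrm EX_nX_n^\top\succeq I/K$ and $V_n\succeq I/K$. Lemma 3.3(b) applies with $R=KI$. The covariate distribution and the noise level may then change at every step.

**Smooth losses.** For $g=\nabla\ell$, the products in (3) are Hessian–vector products. Corollary 3.5 covers, for instance, logistic regression with a wrong link and bounded covariates. In growing dimension, the term $Mr^2/\sqrt{\gamma_N}$ limits our guarantee at root-$N$ width to $p^2=o(N)$.

## 6 Concluding Remarks

Learning-rate intervals need the symmetric part of the drift to match the noise. A correct likelihood provides this for SGD, and one auxiliary vector provides it for general moment models.

Our results assume independent observations. The constants are not explicit, and we report no simulations. When only the estimate is to be calibrated, the minimal number of state variables lies between $3p/2$ and $2p$, and its exact value remains open.

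# Appendix

We use the Berry–Esseen theorem in the following form. A sum of independent centered variables $\xi_n$ with total variance $s^2$ is within Kolmogorov distance $C_0s^{-3}\sum_n\mathrm E|\xi_n|^3$ of $N(0,s^2)$, where $C_0$ is absolute.

## A Stability of the recursion

**Proof of Lemma 3.3.** Drop the index $n$. Let $R$ satisfy $x^\top H^\top Rx\ge\|x\|^2$ for all $x$, and for $\kappa\ge0$ put

$$S_\kappa=\begin{pmatrix}I&\kappa R^\top\\ \kappa R&I\end{pmatrix}.$$

For $y=(x,v)$ we have $A^\top y=(-H^\top v,\ Hx+Vv)$. Expanding gives

$$
\begin{aligned}
y^\top(AS_\kappa+S_\kappa A^\top-\kappa S_\kappa)y={}&2\kappa x^\top H^\top Rx-\kappa\|x\|^2+2\kappa v^\top(V-\kappa I)Rx\\
&+2v^\top Vv-2\kappa v^\top HR^\top v-\kappa\|v\|^2.
\end{aligned}
$$

The first two terms sum to at least $\kappa\|x\|^2$. Minimizing over $x$ bounds the whole expression below by

$$2v^\top Vv-\kappa\big\{\|R^\top(V-\kappa I)v\|^2+2v^\top HR^\top v+\|v\|^2\big\}.\tag{8}$$

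*(b)* Assumption 3.1 bounds $\|H\|$ and $\|V\|$. For $\kappa\le1$, the braces in (8) are therefore at most $C\|v\|^2$. For a small $\kappa>0$ depending only on $K$, (8) is nonnegative and $\kappa\|R\|\le1/2$. Take $S=S_\kappa$ and $\lambda=\kappa/2$.

*(a)* Take $R=V^{-1}HG^{-1}$, so that $H^\top R=I$ and $R^\top VR=G^{-1}$. Write $\lambda_G$ and $\lambda_V$ for the least eigenvalues of $G$ and $V$. Let $0\le\kappa\le2\lambda$, which implies $\kappa\le\lambda_V$. Then

$$\|R^\top(V-\kappa I)v\|^2=\|(V^{1/2}R)^\top(I-\kappa V^{-1})V^{1/2}v\|^2\le v^\top Vv/\lambda_G.$$

Next, $HR^\top=V^{1/2}\Pi V^{-1/2}$, where $\Pi=V^{-1/2}HG^{-1}H^\top V^{-1/2}$ is an orthogonal projection. Hence

$$v^\top HR^\top v\le\|V^{1/2}v\|\,\|V^{-1/2}v\|\le v^\top Vv/\lambda_V.$$

Also $\|v\|^2\le v^\top Vv/\lambda_V$. So the braces in (8) are at most $v^\top Vv/\lambda$, which proves

$$AS_\kappa+S_\kappa A^\top\succeq\kappa S_\kappa+(2-\kappa/\lambda)Q,\qquad0\le\kappa\le2\lambda.\tag{9}$$

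Finally, $\|R\|^2\le1/(\lambda_G\lambda_V)\le1/(12\lambda^2)$, so $2\lambda\|R\|\le1/\sqrt3$. Thus $S=S_{2\lambda}$ satisfies Assumption 3.2. ∎

## B Results for Section 3

**Proof of Theorem 3.4.** Sums run over $n_0<n\le N$. Put

$$T_n=\sum_{k=n+1}^N\gamma_k,\qquad\omega_n=\gamma_n/\gamma_N\ge1,\qquad\mu=(1+\bar\rho)\lambda,\qquad\mu'=(\mu+2\lambda)/2.$$

By (7), $\gamma_n/\gamma_{n+1}\le1+\rho\lambda\gamma_n$. Therefore

$$\omega_n\le Ce^{\rho\lambda T_n},\qquad0\le\omega_n-\omega_{n+1}\le\rho\lambda\gamma_n\omega_n.\tag{10}$$

Since $\mu-2\rho\lambda\ge(1-\bar\rho)\lambda$, comparison with an integral gives

$$\sum\gamma_n\omega_n^2e^{-\mu T_n}\le C,\qquad\sum\gamma_ne^{-\mu T_n/2}\le C.\tag{11}$$

*Step 1: Backward iterates.* Set $y_N=\bar y_N=y$ and

$$y_{n-1}=(I-\gamma_n\hat A_n^\top)y_n,\qquad\bar y_{n-1}=(I-\gamma_nA_n^\top)\bar y_n,\qquad\delta_n=y_n-\bar y_n.$$

The vector $\bar y_n$ is deterministic, and $y_n$ depends only on $Z_{n+1},\dots,Z_N$.

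By Assumption 3.1, $\|A_n\|\le C$. Moreover, for fixed $(x,v)$, each of the $d$ coordinates of

$$\hat A_n^\top(x,v)=(-J_n^\top v,\ J_nx+g_ng_n^\top v)$$

has second moment at most $C\|(x,v)\|^2$. Writing $\|y\|_S^2=y^\top Sy$, Assumption 3.2 gives

$$\mathrm E\|y_{n-1}\|_S^2\le(1-2\lambda\gamma_n+Cd\gamma_n^2)\,\mathrm E\|y_n\|_S^2,\tag{12}$$

and the same holds for $\bar y_n$. Next,

$$\delta_{n-1}=(I-\gamma_nA_n^\top)\delta_n-\gamma_n(\hat A_n-A_n)^\top y_n,$$

and the last term is centered given $Z_{n+1},\dots,Z_N$. Hence

$$\mathrm E\|\delta_{n-1}\|_S^2\le(1-2\lambda\gamma_n+C\gamma_n^2)\,\mathrm E\|\delta_n\|_S^2+Cd\gamma_n^2\,\mathrm E\|y_n\|^2.\tag{13}$$

For small enough $c$, the contraction factors in (12) and (13) are at most $e^{-\mu'\gamma_n}$. Iterating, and using $\sum_{k>n}\gamma_k^2\le\gamma_nT_n$ and $\mu'>\mu$, we get

$$\mathrm E\|y_n\|^2+\|\bar y_n\|^2\le Ce^{-\mu'T_n},\qquad\mathrm E\|\delta_n\|^2\le Cd\gamma_nT_ne^{-\mu'T_n}\le Cd\gamma_ne^{-\mu T_n}.\tag{14}$$

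*Step 2: Decomposition.* The identity $y_n^\top u_n=y_{n-1}^\top u_{n-1}+\gamma_ny_n^\top b_n$ gives $y^\top u_N/\sqrt{\gamma_N}=L+D+B$, where

$$
\begin{aligned}
L&=\gamma_N^{-1/2}\sum\gamma_n\,\bar y_n^\top(0,\,g_n-\mathrm Eg_n),\\
D&=\gamma_N^{-1/2}\sum\gamma_n\big\{\delta_n^\top(0,\,g_n-\mathrm Eg_n)+y_n^\top\big(0,\,(J_n-H_n)(\theta_\star-a)\big)\big\},\\
B&=\gamma_N^{-1/2}\Big\{y_{n_0}^\top u_{n_0}+\sum\gamma_ny_n^\top\mathrm Eb_n\Big\}.
\end{aligned}
$$

The $n$th term of $D$ depends only on $Z_n,\dots,Z_N$ and is centered given $Z_{n+1},\dots,Z_N$. The terms are thus orthogonal, and

$$\mathrm ED^2\le C\sum\gamma_n\omega_n\big(\mathrm E\|\delta_n\|^2+r^2\,\mathrm E\|y_n\|^2\big).\tag{15}$$

By (11), (14), $\|u_{n_0}\|=r$ and Minkowski's inequality,

$$\mathrm ED^2\le C(d\gamma_N+r^2),\qquad(\mathrm EB^2)^{1/2}\le C(r\tau+Mr^2)/\sqrt{\gamma_N}.\tag{16}$$

*Step 3: The variance.* Since $\bar y_n$ is linear in $y$, we can define $\Sigma_N$ by

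$$y^\top\Sigma_Ny=\sigma^2:=\sum\gamma_n\omega_n\,\bar y_n^\top Q_n\bar y_n.$$

For any sequence $e_n$, summation by parts gives

$$\sum\omega_n(e_n-e_{n-1})=e_N-\omega_{n_0+1}e_{n_0}+\sum_{n<N}(\omega_n-\omega_{n+1})e_n.\tag{17}$$

First take $e_n=\|\bar y_n\|^2$. By (6), $e_n-e_{n-1}=2\gamma_n\bar y_n^\top Q_n\bar y_n-\gamma_n^2\|A_n^\top\bar y_n\|^2$. Therefore

$$2\sigma^2=1-\omega_{n_0+1}e_{n_0}+\sum_{n<N}(\omega_n-\omega_{n+1})e_n+\sum\omega_n\gamma_n^2\|A_n^\top\bar y_n\|^2.\tag{18}$$

By (10), (11) and (14), the subtracted term is at most $C\tau^2$. The two sums are nonnegative and at most $C\rho$ and $C\gamma_N$, respectively. This proves (ii).

For (iii), let $y=(x,0)$, $\kappa=\rho\lambda$ and $e_n=\bar y_n^\top S_\kappa\bar y_n$. Then $e_n\ge0$ and $e_N=1$. By (9),

$$e_n-e_{n-1}\ge\rho\lambda\gamma_ne_n+(2-\rho)\gamma_n\bar y_n^\top Q\bar y_n-C\gamma_n^2\|\bar y_n\|^2.$$

Multiply by $\omega_n$ and sum. By (10) and (17), the left side is at most $1+\rho\lambda\sum\gamma_n\omega_ne_n$. This sum cancels the first term on the right, leaving $(2-\rho)\sigma^2\le1+C\gamma_N$.

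*Step 4: Normal approximation.* We may assume that $\epsilon$ is below a small constant, since otherwise (i) is trivial. From $\mathrm Eb_n=(0,\mathrm Eg_n+H_n(\theta_\star-a))$ we get $\|\mathrm Eg_n\|\le Cr$. Thus

$$\sigma^2-Cr^2\le\mathrm{Var}\,L\le\sigma^2,$$

and (ii) gives $\mathrm{Var}\,L\ge1/4$. The terms of $L$ are independent, and their third absolute moments sum to at most

$$C\sqrt{\gamma_N}\sum\gamma_n\omega_n^2\|\bar y_n\|^3\le C\sqrt{\gamma_N}.$$

So $L$ is within Kolmogorov distance $C(\sqrt{\gamma_N}+r^2)$ of $N(0,\sigma^2)$. By (16), $P(|D+B|>\epsilon^{2/3})\le C\epsilon^{2/3}$. The density of $N(0,\sigma^2)$ is bounded by a constant, and (i) follows. ∎

**Proof of Corollary 3.5.** By conditioning and tightness, it suffices to treat deterministic sequences of anchors with $r=O(n_0^{-1/2})$. Along such a sequence, the quantity $1/\lambda$ of Lemma 3.3(a) converges to the right side of (4).

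*(a)* Here $\rho=1/(\gamma\lambda)$ has a limit below one, and $\tau=O((n_0/N)^{\gamma\lambda/2})$. Hence

$$\sqrt N\,r\tau=O\big((n_0/N)^{(\gamma\lambda-1)/2}\big)\to0,\qquad\sqrt N\,r^2\to0,$$

so $\epsilon\to0$. By Theorem 3.4 and the Cramér–Wold device, every subsequence has a further subsequence along which $\sqrt N(\theta_N-\theta_\star)$ has a centered normal limit. Its covariance lies between $\gamma I/2$ and $\gamma I$. Both coverage claims follow.

*(b)* Here $\rho=0$, $\tau\le e^{-\lambda\gamma/4}\to0$ and $r/\sqrt{\gamma_N}=O(\gamma^{-1/2})$. So $\epsilon\to0$ and $\Sigma_N\to I/2$. ∎

**Proof of Theorem 3.6.** Fix $\pi\in\mathcal O$, with mean $\bar z$ and covariance $V$. Write $A$ and $\Sigma$ for its matrices, and abbreviate $\psi(z)=\psi(s(\pi);z)$. Let $U$ be the $k\times p$ matrix that embeds the first $p$ coordinates.

*Step 1: The influence function.* By the implicit function theorem, $s$ is differentiable and is the locally unique equilibrium. Differentiating $U^\top s(\pi)=\mathrm E_\pi Z$ in the direction of a point mass at $z$ gives

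$$U^\top A^{-1}\psi(z)=z-\bar z,\qquad z\in\mathcal Z.\tag{19}$$

Let $\mathcal F$ be the space of functions $z\mapsto y^\top\psi(z)$, for $y\in\mathbb R^k$. By (19), it contains the $p$-dimensional space $\mathcal F_0$ of functions $x^\top(z-\bar z)$. Write $\dim\mathcal F=p+q$. If $q\ge p$, then $k\ge2p$ and both bounds hold, so assume $q<p$. The subspace

$$\mathcal W=\{y:y^\top\psi\in\mathcal F_0\}$$

has dimension $k-q$.

*Step 2: A second distribution with the same equilibrium.* Consider signed measures $\nu$ on $\mathcal Z$ that annihilate all affine functions. By the assumption on $\mathcal Z$, the matrices

$$\Delta(\nu)=\sum_z\nu(z)(z-\bar z)(z-\bar z)^\top$$

range over all symmetric matrices. Requiring $\nu$ also to annihilate $\mathcal F$ leaves a space of matrices of codimension at most $q$. Its diagonal members form a space of dimension at least $p-q$. So one of them, $\Delta(\nu)$, has $p-q$ diagonal entries equal to one.

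For small $t>0$, put $\pi'=\pi+t\nu\in\mathcal O$, and mark its matrices with primes. Since $\mathrm E_{\pi'}\psi(Z)=0$, local uniqueness gives $s(\pi')=s(\pi)$. Also $V'-V=t\Delta(\nu)$ is positive definite on a subspace of dimension $p-q$. Hence any subspace on which $x^\top(V'-V)x$ vanishes identically has dimension at most $q$.

*Step 3: Counting dimensions.* By (19), applied to $\pi$ and to $\pi'$, the ranges of $A^{-\top}U$ and $A'^{-\top}U$ are $p$-dimensional subspaces of $\mathcal W$. Their intersection $\mathcal L$ has dimension at least $2p-k+q$.

For $y\in\mathcal L$, define $x$ by $y^\top\psi(z)=x^\top(z-\bar z)$. By (19), $A^\top y=A'^\top y=Ux$, so the linear map $y\mapsto x$ is injective. Evaluating the quadratic form (5) at $y$ gives

$$2x^\top U^\top\Sigma y=x^\top Vx,\qquad2x^\top U^\top\Sigma'y=x^\top V'x.\tag{20}$$

In case (a), $\Sigma=\Sigma'$, so $x^\top(V'-V)x=0$ for every $y\in\mathcal L$. Step 2 gives $2p-k+q\le q$, that is, $k\ge2p$.

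In case (b), $U^\top\Sigma U=U^\top\Sigma'U$. The left sides in (20) then agree on $\mathcal L\cap\mathrm{range}(U)$, which has dimension at least $3p-2k+q$. Step 2 gives $3p-2k+q\le q$, that is, $k\ge3p/2$.

*Step 4: Attainment.* Take $\psi((\theta,w);z)=(-w,\ g-gg^\top w)$ with $g=\theta-z$. This is (3) with the current iterate as anchor. Its equilibrium is $(\bar z,0)$, where

$$A=\begin{pmatrix}0&I\\-I&V\end{pmatrix},\qquad Q=\mathrm{diag}(0,V).$$

Lemma 3.3(a) shows that the eigenvalues of $A$ have positive real part. Since $A+A^\top=2Q$, the solution of (5) is $I/2$. ∎

## C Results for Section 4

We apply the notation of Appendix B to each half, with $\omega_n=1$ and learning rate $\gamma_N=\gamma/N$. Let $\Psi$ be the ordered product of the matrices $I-\gamma_N\hat A_n$ over that half. If $\zeta_0$ is the initial Gaussian draw, the final value of $\zeta$ is $\Psi\zeta_0$. Since $g$ is affine, $\mathrm Eb_n=0$. Thus

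$$y_{n_0}=\Psi^\top y,\qquad B=y^\top\Psi u_{n_0}/\sqrt{\gamma_N}.$$

Write $a_1$ for the anchor of the second half, and $r_1=\|a_1-\theta_\star\|$.

**Proof of Theorem 4.1.** We may assume $d\gamma/N\le c$. In each half, $\rho=0$ and $\tau=e^{-\lambda\gamma/4}\le\sqrt{\gamma_N}$.

In the first half $r\le K$, so (16) and Theorem 3.4(ii) give $\mathrm E(L+D+B)^2\le C$. Summing over coordinate vectors $y$ gives

$$\mathrm Er_1^2\le Cd\gamma_N,\qquad P(a_1\notin\mathcal B)\le Cd\gamma_N.$$

Given $a_1\in\mathcal B$, the second half has $\epsilon\le C(\sqrt{d\gamma_N}+r_1)$ and $\|\Sigma_N-I/2\|\le C\gamma_N$. Theorem 3.4(i) and Jensen's inequality give the normal approximation.

For either half with anchor in $\mathcal B$, summing (14) over coordinate vectors gives

$$\mathrm E\|\Psi\zeta_0\|^2=\mathrm E\,\mathrm{tr}(\Psi\Psi^\top)\le Cde^{-\lambda\gamma/2}\le CdN^{-5}.$$

By Markov's inequality, that half fails with probability at most $Cd/N$. ∎

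**Proof of Theorem 4.2.** Put $\eta=d\gamma^3/N$. We may assume that $\eta$ is below a small constant depending on $K$ and $\alpha$.

*Step 1: Bounds without stability.* Consider a half with anchor in $\mathcal B$. By (6), $A_n+A_n^\top\succeq0$, so (12) and (13) hold with $S=I$ and $\lambda=0$. Since $Nd\gamma_N^2\le\eta$, they give

$$\mathrm E\|y_n\|^2+\|\bar y_n\|^2\le C,\qquad\mathrm E\|\delta_n\|^2\le Cd\gamma^2/N.$$

Neither (15) nor (18) uses Assumption 3.2. They yield

$$\mathrm ED^2\le C(\eta+\gamma r^2),\qquad\mathrm{Var}\,L\le\sigma^2\le\tfrac12+C\eta.\tag{21}$$

The third absolute moments of the terms of $L$ sum to at most $CN\gamma_N^{3/2}\le C\sqrt\eta$.

*Step 2: The check.* Let $\mathcal E_i$ be the event that $\|\Psi\|\le1/N$ in half $i$. Given the data, $\|\Psi\zeta_0\|\ge\|\Psi\|\,|\xi|$, where $\xi\sim N(0,1)$ is the component of $\zeta_0$ along a top right singular vector of $\Psi$. So the probability that half $i$ passes while $\mathcal E_i$ fails is at most $P(|\xi|\le1/N)\le1/N$. On $\mathcal E_i$, with anchor in $\mathcal B$, we have $|B|\le K/\sqrt N$.

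*Step 3: The second anchor.* In the first half, (21) gives $\mathrm E(L+D)^2\le C\gamma$. Summing over coordinate vectors,

$$\mathrm E[r_1^2\mathbf 1_{\mathcal E_1}]\le Cd\gamma^2/N=C\eta/\gamma.$$

In particular, $P(\mathcal E_1,\ a_1\notin\mathcal B)\le C\eta$. Let $\mathcal G=\mathcal E_1\cap\{a_1\in\mathcal B\}$, an event determined by the first half. In the second half, with $y=(x,0)$, (21) gives $\mathrm E[D^2\mathbf 1_{\mathcal G}]\le C\eta$. Hence $P(\mathcal G,\ |D|>\eta^{1/3})\le C\eta^{1/3}$.

*Step 4: Coverage.* The output can miss $x^\top\theta_\star$ only if both halves pass. By Steps 2 and 3,

$$P\big(x^\top\theta_\star\notin C_N(x)\big)\le P(\mathcal G,\ |L|>t)+C\eta^{1/3},\qquad t=\frac{z_{\alpha/2}}{\sqrt2}-\eta^{1/3}-\frac K{\sqrt N}.$$

Because $1/N\le\eta$ and $\eta$ is small, $t\ge z_{\alpha/2}/2$. Condition on the first half, on the event $\mathcal G$. If $\mathrm{Var}\,L\le\alpha t^2$, Chebyshev's inequality gives $P(|L|>t)\le\alpha$. Otherwise $\mathrm{Var}\,L$ is bounded below in terms of $\alpha$, and the Berry–Esseen theorem with (21) gives

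$$P(|L|>t)\le2\Phi\Big(-t\big/\sqrt{\tfrac12+C\eta}\Big)+C\sqrt\eta\le\alpha+C\eta^{1/3}.$$

This proves the theorem. ∎
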